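# Near-Minimax Proximal Estimation under Arbitrary Designs in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal estimator applies the proximal operator of a convex penalty, in a chosen metric, to a benchmark estimator. Penalized least squares is the special case in which the design determines the metric. We show that freedom in the metric changes what convex regularization can achieve. We consider fixed-design regression with Gaussian errors of known variance, squared error in the coefficients, and nonrandom penalties. For every design and compact parameter set, one proximal estimator matches the risk of any given procedure averaged over smaller effective sample sizes, at all parameter values and up to any tolerance. On a compact star-shaped set in $\mathbb R^p$ with radius $D$ and minimax risk $R$, proximal estimators are minimax within the smaller of the factors $1+\log(D^2/R)$ and $17+80p$. These are existence results. Penalized least squares has no such guarantee. In a family of deconvolution problems with minimax risk of order $n^{-1/2}$, every convex penalty loses a power of $n$, while a total variation proximal step applied to two principal components attains the minimax rate.

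**Keywords:** proximal operator; convex penalization; minimax risk; nearly-singular designs; inverse problems.

**JEL classification:** C13, C18, C20.

## 1 Introduction

Convex penalties are the usual way to bring prior restrictions into a regression. They matter most when the design is close to singular, because some coefficients must then be recovered from the restrictions rather than from the data. A basic question is whether any accuracy is lost by insisting on convexity.

Quaini and Trojani (2022) study estimators of the form

$$
\operatorname{prox}^{W}_{f}(b):=\operatorname*{argmin}_{\beta\in\mathbb R^p}\Big\{\tfrac12\|\beta-b\|_W^2+f(\beta)\Big\},\tag{1}
$$

where $b$ is a benchmark estimator, $W\succ0$, and $f$ is convex. Wang and Leng (2007) treat an earlier Lasso version. If $b$ is the least-squares estimator and $W$ is the design matrix $Q=X'X/n$, then (1) is the penalized least-squares estimator (PLSE). For the nearly-singular designs of Knight and Fu (2000), Quaini and Trojani first delete the small eigenvalues of $Q$, and they derive pointwise limit laws for fixed $p$. Their results do not say how well the class (1) can perform, or whether it is more powerful than the class of PLSEs. We address both questions for the risk of estimating the coefficients in Gaussian regression.

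Our first contribution compares proximal estimators with arbitrary procedures. Take any estimators that use the fractions $0,1/N,\dots,(N-1)/N$ of the sample information. On any compact parameter set, a single proximal estimator with a nonrandom penalty has risk at most the average of their risks, up to any tolerance (Theorem 1). The bound holds at all parameter values simultaneously, has constant one, and requires nothing of the design.

Our second contribution concerns minimax risk. On compact star-shaped sets, proximal estimators lose at most a logarithmic factor, in which neither the dimension nor the condition number appears (Corollary 1). For fixed $p$, a suitable spectral truncation reduces the loss to a constant (Theorem 2).

Our third contribution shows that both guarantees fail for penalized least squares. We consider a square wave of unknown phase and amplitude, observed through explicit ill-conditioned designs. The minimax risk is of order $n^{-1/2}$, and a proximal total variation estimator attains this rate. Every PLSE with a nonrandom convex penalty loses a power of $n$. For one design, none improves on $n^{-2/5}$ (Theorem 3). We also show that a successful metric may have to be much worse conditioned than the design (Theorem 4).

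Earlier lower bounds concern particular families of penalties or random-design limits. Chatterjee (2014) treats convex constraints, Zhang, Wainwright and Jordan (2017) separable penalties, and Kelner et al. (2021) the preconditioned Lasso. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) study barriers to convex regularization in proportional asymptotics. Our lower bounds cover all nonrandom convex penalties, including those tailored to the design and the parameter set, and they exhibit a gap in the rate. On the positive side, Juditsky and Nemirovski (2018) prove near-minimaxity of linear estimators under arbitrary designs over the convex sets called ellitopes. Theorem 1 needs no structure on the set beyond compactness. Changing the metric to improve the Lasso appears in Jia and Rohe (2015).

The proof of Theorem 1 combines four known ideas:

- the triangular transform of Rosenblatt (1952);
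- the Jacobian estimate in Talagrand's (1996) transport inequality;
- the information identity of Guo, Shamai and Verdú (2005), who also express filtering error as an average of smoothing errors;
- the convergence of gradient maps to triangular maps under a degenerating metric (Carlier, Galichon and Santambrogio, 2010).

Section 2 sets up the framework. Section 3 gives the upper bounds and Section 4 the lower bounds. The Supplementary Material contains notation, supporting results and all proofs.

## 2 Proximal estimation with a graded metric

### 2.1 Model and benchmarks

We observe

$$
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{2}
$$

where $X\in\mathbb R^{n\times p}$ is fixed and $\sigma>0$ is known. The dimension may exceed $n$. The target is $\beta$ itself, which lies in a known nonempty compact set $K$. The risk of an estimator is $\mathcal R(\hat\beta,\beta):=\mathbb E_\beta\|\hat\beta-\beta\|^2$.

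Let $q_1\ge\dots\ge q_p\ge0$ be the eigenvalues of $Q=X'X/n$, and let $r$ be its rank. We write all vectors in a corresponding orthonormal eigenbasis. The statistics

$$
y_j:=\frac{(X'Y)_j}{nq_j}=\beta_j+\sigma_jZ_j,\qquad \sigma_j^2:=\frac{\sigma^2}{nq_j},\qquad j\le r,
$$

are sufficient, and the $Z_j$ are independent standard normal. Note that $\sigma_1\le\dots\le\sigma_r$. For $s\le r$, define the benchmark

$$
\hat\beta_{(s)}:=(y_1,\dots,y_s,0,\dots,0).
$$

Then $\hat\beta_{(r)}=Q^+X'Y/n$ is the Ridgeless estimator. If $s$ counts the eigenvalues above a threshold, $\hat\beta_{(s)}$ is the modified Ridgeless estimator of Quaini and Trojani (2022).

A *penalty* is a proper, lower semicontinuous, convex function, with any tuning parameter absorbed into it. Penalties and metrics may depend on $X$, $\sigma$ and $K$, but not on $Y$. Some such restriction is needed, since every estimator has the form (1) with $f$ the indicator of its own value. When $Q\succ0$, the PLSE with penalty $f$ is $\operatorname{prox}_f^Q(\hat\beta_{(p)})$.

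Every map $T=\operatorname{prox}_f^W$ is firmly nonexpansive (Moreau, 1965):

$$
\|T(x)-T(\tilde x)\|_W^2\le\langle T(x)-T(\tilde x),\,x-\tilde x\rangle_W.\tag{3}
$$

### 2.2 Triangular rules

**Definition 1.** For $\delta\in(0,1)$, a metric is *$\delta$-graded* if $W=\operatorname{diag}(w_1,\dots,w_p)\succ0$ in the eigenbasis of $Q$, with $w_{j+1}\le\delta w_j$ for all $j<p$.

If the eigenvalues of $Q$ are positive and distinct, all sufficiently high powers of $Q$ are $\delta$-graded.

**Definition 2.** A *triangular rule of order $s$* is a Borel map $T:\mathbb R^s\to\mathbb R^p$ of at most linear growth such that, for each $j\le s$, the coordinate $T_j$ depends only on $y_1,\dots,y_j$ and is nondecreasing and 1-Lipschitz in $y_j$. We also write $T$ for the estimator $T(y_1,\dots,y_s)$.

Such a rule may use better-measured directions in any way when it estimates a worse-measured one. Graded metrics give proximal estimators the same freedom.

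**Proposition 1 (From triangular rules to proximal estimators).** *Let $s\le r$ and let $u:K\to\mathbb R$ be continuous. Suppose that for every probability measure $\pi$ on $K$, some triangular rule $T$ of order $s$ satisfies $\int\mathcal R(T,\beta)\,d\pi\le\int u\,d\pi$. Then for every $\eta>0$ there is $\delta\in(0,1)$ with the following property. For each $\delta$-graded $W$, there is a smooth, strongly convex $f$ such that*

$$
\mathcal R\big(\operatorname{prox}^W_f(\hat\beta_{(s)}),\beta\big)\le u(\beta)+\eta\qquad\text{for all }\beta\in K.
$$

## 3 Risk of proximal estimators

### 3.1 Comparison with arbitrary estimators

For $t\in(0,1]$, let $\mathcal E_t$ be model (2) with error variance $\sigma^2/t$. Let $\mathcal E_0$ be the experiment with no data. If the design consists of $N$ identical blocks, $\mathcal E_{m/N}$ is equivalent to observing $m$ of them.

**Theorem 1 (Average-risk domination).** *In model (2), let $X$ be arbitrary and $K$ compact. For $m=0,\dots,N-1$, let $r_m$ be the risk function of any estimator in $\mathcal E_{m/N}$. For every $\eta>0$ there is $\delta\in(0,1)$ with the following property. For each $\delta$-graded $W$, there is a nonrandom, smooth, strongly convex $f$ such that*

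$$
\mathcal R\big(\operatorname{prox}^W_f(\hat\beta_{(r)}),\beta\big)\le\frac1N\sum_{m=0}^{N-1}r_m(\beta)+\eta\qquad\text{for all }\beta\in K.\tag{4}
$$

The competitors may be nonconvex, Bayesian or adaptively tuned. Because (4) holds at each $\beta$, it also transfers oracle inequalities. Suppose that $r_m(\beta)\le B(\beta)+V(\beta)N/m$ for $m\ge1$, which is a bias term plus a term proportional to the error variance. Then the right-hand side of (4) is at most

$$
B(\beta)+(1+\log N)V(\beta)+r_0(\beta)/N+\eta .
$$

The rule behind the theorem is simple. Given a prior, let $F_j(\cdot\mid y_{<j})$ be the predictive distribution function of $y_j$ given $y_{<j}:=(y_1,\dots,y_{j-1})$. Set

$$
T_j:=y_j-\sigma_j\,\Phi^{-1}\big(F_j(y_j\mid y_{<j})\big),\qquad j\le r.\tag{5}
$$

The noise in each principal component is thus estimated by its forecast error, transformed to be Gaussian.

**Remark 1 (The full-sample risk cannot always be matched).** Let $p=1$, $\sigma_1=1$ and $K=\{0,L\}$ with $L\ge2$. For $y\in[\frac12,1]$ and $\tilde y\in[L-1,L-\frac12]$, nonexpansiveness gives $|T(y)|+|T(\tilde y)-L|\ge1$. Every proximal map therefore has maximal risk at least $(\Phi(1)-\Phi(\frac12))/4$. The minimax risk is at most $L^2\Phi(-L/2)$, which tends to zero as $L$ grows.

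### 3.2 Minimax risk

Let $R_t$ be the minimax risk over $K$ in $\mathcal E_t$, among all estimators, and put $R:=R_1$. Define

$$
R^{\rm prox}:=\inf_{W,f}\ \sup_{\beta\in K}\mathcal R\big(\operatorname{prox}^W_f(\hat\beta_{(r)}),\beta\big).
$$

The set $K$ is *star-shaped* if it contains the segments joining one of its points to all the others.

**Corollary 1 (Near-minimaxity under every design).** *In model (2), for every $X$ and compact $K$, we have $R^{\rm prox}\le\int_0^1R_t\,dt$. In particular:*

*(i) If $R_t\le \bar R\,t^{-\alpha}$ for all $t\in(0,1]$, with $0\le\alpha<1$, then $R^{\rm prox}\le\bar R/(1-\alpha)$.*

*(ii) If $K$ is star-shaped, is not a singleton, and lies in a ball of radius $D$, then*

$$
R^{\rm prox}\le R\,\big(1+\log(D^2/R)\big).
$$

Part (i) says that polynomial rates slower than the parametric rate are preserved. Part (ii) covers compact convex sets, $\ell_q$ balls with $q<1$, and the sparse vectors or low-rank matrices in a ball centered at zero. No restricted eigenvalue condition is needed.

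In fixed dimension, the modified Ridgeless benchmark removes the logarithm.

**Theorem 2 (Fixed dimension).** *In model (2), let $X$ be arbitrary, and let $K$ be compact, star-shaped and not a singleton. Let $s$ be the number of eigenvalues of $Q$ above $\sigma^2/(16nR)$. There are a metric $W\succ0$ and a nonrandom convex penalty $f$ such that*

$$
\sup_{\beta\in K}\mathcal R\big(\operatorname{prox}^W_f(\hat\beta_{(s)}),\beta\big)\le(17+80s)\,R .
$$

For fixed $p$, proximal estimators thus attain the minimax rate along every sequence of designs and of such sets.

The penalties in this section come from a separation argument, and we make no claim about the cost of computing them. We also do not know whether the logarithm in Corollary 1(ii) is needed as $p$ grows.

## 4 Penalized least squares under irregular designs

Throughout this section $\sigma=1$, and we identify $\mathbb R^2$ with $\mathbb C$.

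### 4.1 Deconvolution of a square wave

Let $p=2\lceil\sqrt n\rceil$. Write $\beta=(\beta_k)$ with complex entries indexed by the odd integers $0<k<p$. Define

$$
a(\theta):=\big(e^{ik\theta}/k\big)_k,\qquad K:=\{A\,a(\theta):0\le A\le1,\ \theta\in\mathbb R\}.\tag{6}
$$

Up to normalization, $K$ consists of the Fourier coefficients of square waves with unknown amplitude and phase. It is compact and star-shaped.

Let $Q$ multiply $\beta_k$ by $\mu_k$. For fixed $\nu\in(\frac12,1)$, we consider two designs and their associated exponents:

- **(a)** $\mu_k=k^{-2\nu}$, with $\alpha:=\max\{\frac1{2\nu+1},\frac1{4-2\nu}\}$.
- **(b)** $\mu_1=1$ and $\mu_k=n^{-\nu}$ for $k\ge3$, with $\alpha:=\max\{1-\nu,\frac{1+\nu}4\}$.

Design (a) has the spectrum of fractional integration of order $\nu$. Design (b) is a rank-two matrix plus a vanishing perturbation. In both cases $\frac25\le\alpha<\frac12$.

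Define the atomic norm (Chandrasekaran et al., 2012)

$$
\|\beta\|_{\mathcal A}:=\min\Big\{\Lambda([0,2\pi)):\ \Lambda\ge0,\ \beta=\int a(\theta)\,d\Lambda(\theta)\Big\}.
$$

It is proportional to the least total variation of a periodic function with coefficients $\beta$.

**Theorem 3 (Separation).** *Take $K$ as in (6) and either design. There are constants $c,C>0$, depending only on $\nu$, such that for all sufficiently large $n$:*

*(i) The minimax risk satisfies $R\ge c\,n^{-1/2}$.*

*(ii) Let $W$ give weight $1$ to $\beta_1$ and weight $n^{-2}$ to the other entries, and let $f=n^{-1}\|\cdot\|_{\mathcal A}$. Then*

$$
\sup_{\beta\in K}\mathcal R\big(\operatorname{prox}^W_f(\hat\beta_{(2)}),\beta\big)\le C\,n^{-1/2}.
$$

*(iii) For every nonrandom convex penalty $f$, the PLSE satisfies*

$$
\sup_{\beta\in K}\mathcal R\big(\operatorname{prox}^Q_f(\hat\beta_{(p)}),\beta\big)\ge c\,n^{-\alpha}.
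$$

*In design (a) with $\nu=\frac34$, this last bound is to be divided by $\log n$.*

The rate $n^{-1/2}$ is familiar from jump estimation in inverse problems (Neumann, 1997; Boysen, Bruns and Munk, 2009). The new point is that no convex penalty attains it in the design metric. In design (b) with $\nu=3/5$, every PLSE has maximal risk at least $cn^{-2/5}$.

The obstruction is the stability property (3). The high frequencies are observed too weakly for their removal from the signal to be detected. An accurate estimator must therefore map a smooth curve of signals close to the longer, rough curve $a$. A nonexpansive map cannot increase length, so it must compensate by shrinking the low frequencies. A metric that nearly ignores the high frequencies avoids this bias.

### 4.2 The metric must be ill conditioned

The extreme weights in Theorem 1 cannot in general be avoided, even in dimension four. Let $\kappa(W)$ denote the ratio of the largest to the smallest eigenvalue of $W$.

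**Theorem 4 (Necessity of ill conditioning).** *Let $p=4$, and let $K$ be as in (6) with $a(\theta)=(e^{i\theta},e^{i\omega\theta}/\omega)$ for an integer $\omega\ge2$. Let $Q$ multiply the two complex entries by $1$ and $\mu\in(0,1)$, where $n\mu\le\omega^2$. Then $R\le C/n$ for an absolute constant $C$. Yet for every $W\succ0$, every nonrandom convex penalty $f$, and $s\in\{2,4\}$,*

$$
\sup_{\beta\in K}\mathcal R\big(\operatorname{prox}^W_f(\hat\beta_{(s)}),\beta\big)\ge\frac1{64e}\min\big\{\omega^{-2},\,\kappa(W)^{-2}\big\}.
$$

Take $\mu=n^{-1/3}$ and $\omega=\lceil n^{1/3}\rceil$. Every PLSE then has maximal risk of order at least $n^{-2/3}$, while Theorem 2 provides a proximal estimator with risk $O(1/n)$.

No fixed power of the design repairs this. For $W=Q^M$ with $M\ge1$, the choices $\mu=n^{-1/(2M+1)}$ and $\omega=\lceil n^{M/(2M+1)}\rceil$ give a lower bound of order $n^{-2M/(2M+1)}$.

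The sets in Theorems 3 and 4 are not convex. Whether a similar separation occurs on a convex set is left open.

# Supplementary Material

## A Notation

We write $\|\cdot\|$ for the Euclidean norm, $\langle x,\tilde x\rangle_W=x'W\tilde x$, and $\|x\|_W^2=\langle x,x\rangle_W$. The standard normal density and distribution function are $\phi$ and $\Phi$. Mutual information is $I$ and differential entropy is $h$. A dot denotes a derivative in $\theta$, and $\operatorname{av}$ denotes the average over $\theta\in[0,2\pi]$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend at most on $\nu$.

## B Supporting results

We use the following integrated form of Guo, Shamai and Verdú (2005, Theorem 2). If $U$ is a bounded random vector and $Z$ is an independent standard normal vector, then

$$
2\,I(U;U+Z)=\int_0^1\mathbb E\big\|U-\mathbb E[U\mid\sqrt t\,U+Z]\big\|^2\,dt.\tag{7}
$$

**Lemma 1 (Scalar rule).** *Let $U$ be a random variable in $[-L,L]$, let $Z\sim N(0,1)$ be independent of $U$, and let $F$ be the distribution function of $U+Z$. The map $T(y)=y-\Phi^{-1}(F(y))$ is nondecreasing and 1-Lipschitz, takes values in $[-L,L]$, and satisfies*

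$$
\mathbb E\big(T(U+Z)-U\big)^2\le2\,I(U;U+Z).
$$

**Lemma 2 (Le Cam's two-point bound).** *For $\Delta\in K-K$, put $\|\Delta\|_*^2:=n\Delta'Q\Delta/\sigma^2$. Then $R\ge\frac12\|\Delta\|^2\,\Phi(-\|\Delta\|_*/2)$.*

**Lemma 3 (Mean curves).** *Let $\sigma=1$, $Q\succ0$ and $T=\operatorname{prox}_f^W$. Let $a$ and $x$ be smooth $2\pi$-periodic curves with $n\|x(\theta)-a(\theta)\|_Q^2\le L$ for all $\theta$. Suppose that $T(\hat\beta_{(p)})$ has risk at most $R^*$ at every $a(\theta)$. Let $\xi\sim N(0,(nQ)^{-1})$ and $M(\theta):=\mathbb E\,T(x(\theta)+\xi)$. Then $M$ is Lipschitz and periodic, and*

$$
\|M(\theta)-a(\theta)\|^2\le e^LR^*\ \text{ for all }\theta,\qquad \|\dot M\|_W^2\le\langle\dot M,\dot x\rangle_W\ \text{ a.e.}
$$

## C Proofs

### C.1 Proof of the result in Section 2

**Proof of Proposition 1.** Let $\mathcal C$ be the convex set of maps $S:\mathbb R^p\to\mathbb R^p$ of the form

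$$
S_j(x)=\tfrac12x_j+\psi_j(x_1,\dots,x_j),\qquad\psi_j\in C_c^\infty(\mathbb R^j),\quad\sup|\partial_j\psi_j|<\tfrac12 .
$$

The risk $\rho_S(\beta):=\mathcal R(S(\hat\beta_{(s)}),\beta)$ is continuous in $\beta$ and convex in $S$.

*Step 1: smoothing.* Fix $\pi$ and a rule $T$ as in the hypothesis. The marginal law $P$ of $y=(y_1,\dots,y_s)$ is absolutely continuous and has finite second moments. We approximate $T(y)$ in $L^2(P)$ by $S(y,0)$ with $S\in\mathcal C$.

For $j\le s$, the function $\psi=T_j-y_j/2$ on $\mathbb R^j$ is $\frac12$-Lipschitz in its last variable. Clip it at the levels $\pm\frac12(L-\|(y_1,\dots,y_j)\|)_+$. The result is bounded, compactly supported and still $\frac12$-Lipschitz in that variable. It converges to $\psi$ in $L^2(P)$ as $L\to\infty$, by dominated convergence. Mollifying it and multiplying by a constant slightly below one gives an admissible $\psi_j$.

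For $j>s$, approximate $T_j$ in $L^2(P)$ by $\chi\in C_c^\infty(\mathbb R^s)$. Set

$$
\psi_j(x)=\chi(x_1,\dots,x_s)\,\zeta(x_{s+1}/L,\dots,x_j/L),
$$

where $\zeta\in C_c^\infty$ and $\zeta(0)=1$. This is admissible for large $L$, and $S_j(y,0)=\chi(y)$. We conclude that

$$
\inf_{S\in\mathcal C}\int\rho_S\,d\pi\le\int u\,d\pi\qquad\text{for every }\pi.\tag{8}
$$

*Step 2: removing the prior.* We claim that some $S\in\mathcal C$ has $\rho_S<u+\eta/2$ on $K$. Otherwise the convex set

$$
\{g\in C(K):\ g\ge\rho_S-u-\eta/2\text{ for some }S\in\mathcal C\}
$$

is disjoint from the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems then give a probability measure $\pi$ with $\int(\rho_S-u)\,d\pi\ge\eta/2$ for all $S\in\mathcal C$. This contradicts (8). Fix $S$ as claimed.

*Step 3: a convex potential.* Let $W$ be $\delta$-graded, and put

$$
\Psi_j(x):=\tfrac14x_j^2+\int_{-\infty}^{x_j}\psi_j(x_1,\dots,x_{j-1},z)\,dz,\qquad\Psi:=\sum_{j=1}^pw_j\Psi_j .
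$$

Then $\partial_j\Psi_j=S_j$. By compact support, there is a constant $B$, independent of $W$, that bounds all second derivatives of each $\Psi_j$ and all $\partial_i\Psi_j$ with $i<j$. There is also $c_0>0$ with $2c_0\le\partial_jS_j\le1-2c_0$ for all $j$.

The $(i,l)$ entry of $W^{-1/2}\nabla^2\Psi\,W^{-1/2}$ is

$$
\sum_{j\ge\max(i,l)}\frac{w_j}{\sqrt{w_iw_l}}\,\partial_i\partial_l\Psi_j .
$$

Each coefficient is at most $\sqrt\delta$ unless $i=l=j$. This matrix is therefore within $p^2B\sqrt\delta$ of $\operatorname{diag}(\partial_iS_i)$ in operator norm. For small $\delta$,

$$
c_0W\preceq\nabla^2\Psi\preceq(1-c_0)W\qquad\text{on }\mathbb R^p.\tag{9}
$$

Moreover, the map $S^W:=W^{-1}\nabla\Psi$ satisfies

$$
|S_i^W-S_i|=\Big|\sum_{j>i}\frac{w_j}{w_i}\,\partial_i\Psi_j\Big|\le pB\delta .
$$

For small $\delta$, the risk of $S^W(\hat\beta_{(s)})$ is thus at most $u+\eta$ on $K$.

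*Step 4: the penalty.* By (9), $S^W$ is a smooth diffeomorphism of $\mathbb R^p$. Define

$$
f(\beta):=\sup_x\{\beta'Wx-\Psi(x)\}-\tfrac12\beta'W\beta .
$$

At $\beta=S^W(x)$ we have $\nabla f(\beta)=W(x-\beta)$ and

$$
\nabla^2f(\beta)=W\big(\nabla^2\Psi(x)\big)^{-1}W-W\succeq c_0W .
$$

So $f$ is smooth and strongly convex. The gradient identity is the first-order condition for (1) with $b=x$. Hence $\operatorname{prox}_f^W=S^W$. ∎

### C.2 Proofs of the results in Section 3

**Proof of Theorem 1.** Project the competing estimators onto the convex hull of $K$. This does not increase their risks on $K$, and it makes the risks continuous. We may therefore apply Proposition 1 with $s=r$ and $u=N^{-1}\sum_mr_m$, once its hypothesis is verified.

Let $\beta\sim\pi$. Let $e_j(t)$ be the mean squared error of the posterior mean of $\beta_j$ in $\mathcal E_t$. Each $e_j$ is nonincreasing, and $\sum_je_j(m/N)\le\int r_m\,d\pi$. Therefore

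$$
\sum_{j=1}^p\int_0^1e_j(t)\,dt\le\int u\,d\pi.\tag{10}
$$

Define $T_j$ by (5) for $j\le r$, and put $T_j:=\mathbb E[\beta_j\mid y_1,\dots,y_r]$ for $j>r$. Apply Lemma 1 to $U=\beta_j/\sigma_j$, conditionally on $y_{<j}$. It shows that $T$ is a bounded triangular rule and that

$$
\mathbb E(T_j-\beta_j)^2\le2\sigma_j^2I_j,\qquad I_j:=h(y_j\mid y_{<j})-h(\sigma_jZ_j),\qquad j\le r.
$$

Fix $l\le r$, and now let $U=(\beta_j/\sigma_j)_{l\le j\le r}$ and $Z=(Z_j)_{l\le j\le r}$. The chain rule for entropy gives

$$
\sum_{j=l}^rI_j=I(U;U+Z\mid y_{<l}).
$$

The observation $(y_{<l},\sqrt t\,U+Z)$ is at least as informative as $\mathcal E_t$, because adding independent noise to $y_{<l}$ reproduces a sufficient statistic of $\mathcal E_t$. Applying (7) conditionally on $y_{<l}$ thus gives

$$
2\sum_{j=l}^rI_j\le\sum_{j=l}^r\sigma_j^{-2}\int_0^1e_j(t)\,dt .
$$

Multiply this inequality by $\sigma_l^2-\sigma_{l-1}^2\ge0$, with $\sigma_0:=0$, and sum over $l\le r$. Both sides telescope, and we obtain

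$$
\sum_{j\le r}2\sigma_j^2I_j\le\sum_{j\le r}\int_0^1e_j(t)\,dt .
$$

For $j>r$, we have $\mathbb E(T_j-\beta_j)^2=e_j(1)\le\int_0^1e_j(t)\,dt$. Together with (10), these bounds give $\mathbb E\|T-\beta\|^2\le\int u\,d\pi$. ∎

**Proof of Corollary 1.** Apply Theorem 1 to estimators whose maximal risks approach $R_{m/N}$. This gives $R^{\rm prox}\le N^{-1}\sum_{m<N}R_{m/N}$. Since $t\mapsto R_t$ is bounded and monotone, these sums converge to $\int_0^1R_t\,dt$. Part (i) follows by integration.

For (ii), note that $R>0$ by Lemma 2. Minimax risks are translation invariant, so we may suppose that $K$ is star-shaped about the origin. If $Y$ comes from $\mathcal E_t$ with parameter $\beta\in K$, then $\sqrt t\,Y$ comes from $\mathcal E_1$ with parameter $\sqrt t\,\beta\in K$. Hence $R_t\le R/t$. A constant estimator gives $R_t\le D^2$. Finally,

$$
\int_0^1\min\{D^2,R/t\}\,dt=R\,\big(1+\log(D^2/R)\big).\qquad∎
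$$

**Proof of Theorem 2.** Let $\Delta\in K-K$. If $\|\Delta\|_*\le1$, Lemma 2 and $\Phi(-\frac12)\ge\frac14$ give $\|\Delta\|^2\le8R$. If $\|\Delta\|_*>1$, then $\Delta/\|\Delta\|_*\in K-K$ because $K$ is star-shaped. In both cases,

$$
\|\Delta\|^2\le8R\,(1+\|\Delta\|_*^2).
$$

By the choice of $s$, we have $\|\Delta\|_*^2\le\sum_{j\le s}\Delta_j^2/\sigma_j^2+\|\Delta\|^2/(16R)$. It follows that

$$
\|\Delta\|^2\le16R\Big(1+\sum_{j\le s}\Delta_j^2/\sigma_j^2\Big).\tag{11}
$$

Let $\tilde\beta$ be a measurable minimizer of $\sum_{j\le s}(y_j-b_j)^2/\sigma_j^2$ over $b\in K$. For $\beta\in K$, the triangle inequality gives

$$
\sum_{j\le s}(\tilde\beta_j-\beta_j)^2/\sigma_j^2\le4\sum_{j\le s}Z_j^2 .
$$

By (11), the risk of $\tilde\beta$ is at most $16R(1+4s)$.

Put $T_j=y_j$ for $j\le s$ and $T_j=\tilde\beta_j$ for $j>s$. This is a triangular rule of order $s$. Since $\sigma_j^2<16R$ for $j\le s$, its risk is at most $(16+80s)R$. Apply Proposition 1 with this constant as $u$ and with $\eta=R>0$. ∎

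### C.3 Proofs of the results in Section 4

**Proof of Theorem 3.** Let $v\in[0,\pi]$ be the angular distance between $\theta$ and $\tilde\theta$. Then

$$
\|a(\theta)\|^2\le2,\qquad\|a(\theta)-a(\tilde\theta)\|^2\le\sum_k\min\{v^2,4/k^2\}\lesssim v.\tag{12}
$$

*Part (i).* Take $v=n^{-1/2}$ and $\Delta=a(v)-a(0)$. Each odd $k\le1/v$ contributes at least $(2v/\pi)^2$ to $\|\Delta\|^2$, so $\|\Delta\|^2\gtrsim v$. In design (a), $\|\Delta\|_*^2\le\sum_kk^{-2\nu}\lesssim1$. In design (b), (12) gives $\|\Delta\|_*^2\lesssim1+n^{1-\nu}v\lesssim1$. Now apply Lemma 2.

*Part (ii).* Define $G(Ae^{i\theta}):=A\,a(\theta)$ for $A\ge0$. Then $\beta=G(\beta_1)$ on $K$, and $\|G(z)\|_{\mathcal A}\le|z|$. If $z,\tilde z\in\mathbb C$ form an angle $v$, then

$$
v\min\{|z|,|\tilde z|\}\le\tfrac\pi2|z-\tilde z|.\tag{13}
$$

Combining (12) and (13) gives, for $\beta\in K$ and any $z\in\mathbb C$,

$$
\|G(z)-\beta\|^2\lesssim|z-\beta_1|^2+|z-\beta_1|.\tag{14}
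$$

Let $\hat\beta$ be the proximal estimator. From now on, let $z$ and $\hat z$ be the first complex entries of $\hat\beta_{(2)}$ and $\hat\beta$. Then $\mathbb E|z-\beta_1|^2=2/n$, and each moment of $z$ is bounded uniformly in $n$ and $\beta\in K$. Comparing the criterion (1) at $\hat\beta$ and at $G(z)$ gives

$$
\tfrac12|\hat z-z|^2\le(|z|^2+|z|)/n .
$$

Hence $\mathbb E|\hat z-\beta_1|^2\lesssim1/n$, and the moments of $\hat z$ are also bounded. By (14), $\mathbb E\|G(\hat z)-\beta\|^2\lesssim n^{-1/2}$.

Next compare the criterion at $\hat\beta$ and at $G(\hat z)$, which have the same first entry. This gives

$$
V:=\|\hat\beta\|_{\mathcal A}-|\hat z|\le|\hat z|^2/n .
$$

Write $\hat z=|\hat z|e^{i\hat\theta}$, and let $\Lambda$ attain $\|\hat\beta\|_{\mathcal A}$. Then $V=\int(1-\cos(\theta-\hat\theta))\,d\Lambda(\theta)$. By (12), $\|a(\theta)-a(\hat\theta)\|\lesssim(1-\cos(\theta-\hat\theta))^{1/4}$. Hölder's inequality now yields

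$$
\begin{aligned}
\|\hat\beta-G(\hat z)\|&\le\int\|a(\theta)-a(\hat\theta)\|\,d\Lambda+V\|a(\hat\theta)\|\\
&\lesssim(|\hat z|+V)^{3/4}V^{1/4}+V\ \lesssim\ n^{-1/4}(1+|\hat z|)^2 .
\end{aligned}
$$

Squaring and taking expectations proves (ii).

*Part (iii).* Let $R^*$ be the maximal risk of the PLSE, and put $\omega:=\lceil n^\alpha\rceil$. For large $n$ we have $3\omega<p$, because $\alpha<\frac12$. Let $J$ be the set of odd $k\le\omega$, and let $H$ be the set of odd $k\in(\omega,3\omega]$, so that $|H|=\omega$. We will choose $\gamma$ such that

$$
\gamma\ge1,\qquad\gamma^2\,n\sum_{k>\omega}\mu_k/k^2\le1.\tag{15}
$$

Define $x(\theta):=(d_ke^{ik\theta}/k)_k$, where $d_k=1$ on $J$, $d_k=-\gamma$ on $H$, and $d_k=0$ otherwise. By (15), $n\|x(\theta)-a(\theta)\|_Q^2\le4$. Let $M$ be the curve of Lemma 3 with $W=Q$, and put $c_k:=k\operatorname{av}(M_ke^{-ik\theta})$. The first conclusion of that lemma and Bessel's inequality give

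$$
\rho^2:=\sum_k|1-c_k|^2/k^2\le e^4R^*.\tag{16}
$$

The $k$th Fourier coefficient of $\dot M_k$ is $ic_k$, and $\dot x_k=id_ke^{ik\theta}$. Averaging the second conclusion of the lemma and using Bessel's inequality again, we get

$$
\sum_k\mu_k|c_k|^2\le\sum_k\mu_kd_k\operatorname{Re}c_k .
$$

Every $c\in\mathbb C$ satisfies $\operatorname{Re}c-|c|^2\le1-\operatorname{Re}c\le|1-c|$. Therefore

$$
\gamma\sum_{k\in H}\mu_k\operatorname{Re}c_k\le\sum_{k\in J}\mu_k|1-c_k|.
$$

Put $A_J:=(\sum_{k\in J}k^2\mu_k^2)^{1/2}$, and define $A_H$ in the same way. Using $\operatorname{Re}c_k\ge1-|1-c_k|$ and the Cauchy–Schwarz inequality, we obtain

$$
\gamma\sum_{k\in H}\mu_k\le\rho\,(A_J+\gamma A_H).\tag{17}
$$

*Design (a).* Take $\gamma=\omega^{\nu+1/2}/\sqrt n$. It satisfies (15) because $\alpha\ge1/(2\nu+1)$ and $\sum_{k>\omega}k^{-2\nu-2}\le\omega^{-2\nu-1}$. We have $\sum_{k\in H}\mu_k\gtrsim\omega^{1-2\nu}$ and $A_H\lesssim\omega^{3/2-2\nu}$. So (17) gives

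$$
\rho\gtrsim\omega^{-1/2}\min\Big\{1,\ \frac{\omega^{2-\nu}}{\sqrt n\,A_J}\Big\}.
$$

There are three cases.

- If $\nu<\frac34$, then $A_J\lesssim\omega^{3/2-2\nu}$ and $\omega^{\nu+1/2}\ge\sqrt n$. The minimum is $\gtrsim1$.
- If $\nu>\frac34$, then $A_J\lesssim1$ and $\omega^{2-\nu}\ge\sqrt n$. The minimum is again $\gtrsim1$.
- If $\nu=\frac34$, then $A_J\lesssim\sqrt{\log n}$ and $\omega^{2-\nu}\ge\sqrt n$. The minimum is $\gtrsim1/\sqrt{\log n}$.

*Design (b).* Take $\gamma=(\omega n^{\nu-1})^{1/2}$. It satisfies (15) because $\alpha\ge1-\nu$ and $\sum_{k>\omega}k^{-2}\le1/\omega$. The left-hand side of (17) equals $\Gamma:=\omega^{3/2}n^{-(1+\nu)/2}$, and $\Gamma\ge\omega^{-1/2}$ because $\alpha\ge(1+\nu)/4$. Also,

$$
A_J+\gamma A_H\le1+4\gamma\,\omega^{3/2}n^{-\nu}=1+4\sqrt\omega\,\Gamma\le5\sqrt\omega\,\Gamma .
$$

Hence $\rho\ge\omega^{-1/2}/5$.

In both designs, (16) gives the stated bound on $R^*$. ∎

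**Proof of Theorem 4.** The curve $a$ is now $\sqrt2$-Lipschitz, with $\|a\|^2\le2$. By (13), the map $G(Ae^{i\theta})=A\,a(\theta)$ is Lipschitz with an absolute constant. Applying $G$ to the first complex entry of $\hat\beta_{(2)}$ shows that $R\le C/n$.

Let $R^*$ be the maximal risk of the proximal estimator, and put $x(\theta):=(e^{i\theta},0)$. For $s=4$, apply Lemma 3 with $L=1$, which is allowed because $n\mu\le\omega^2$. It gives a periodic Lipschitz curve $M$ with

$$
\|M-a\|\le\rho:=\sqrt{eR^*},\qquad\|\dot M\|_W\le\|\dot x\|_W\ \text{ a.e.}
$$

For $s=2$, the benchmark under $a(\theta)$ is $x(\theta)$ plus noise whose law does not depend on $\theta$. The mean $M$ of the estimator then satisfies the same two bounds, by Jensen's inequality and (3).

Let $M^{[k]}$ be the component of frequency $k$ in the real Fourier series of $M$. The curve $a$ has the component $x$ at frequency $1$ and a component of norm $1/\omega$ at frequency $\omega$. Hence

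$$
\big(\operatorname{av}\|M^{[1]}-x\|^2\big)^{1/2}\le\rho,\qquad\big(\operatorname{av}\|M^{[\omega]}\|^2\big)^{1/2}\ge1/\omega-\rho .
$$

Parseval's identity, applied to $\|\dot M\|_W\le\|\dot x\|_W$, gives

$$
\begin{aligned}
\omega^2\operatorname{av}\|M^{[\omega]}\|_W^2&\le\operatorname{av}\big(\|x\|_W^2-\|M^{[1]}\|_W^2\big)\\
&\le2\operatorname{av}\langle x,x-M^{[1]}\rangle_W\le2\lambda_{\max}(W)\,\rho .
\end{aligned}
$$

If $\rho\le1/(2\omega)$, the left-hand side is at least $\lambda_{\min}(W)/4$. Therefore $\rho\ge\min\{1/(2\omega),\,1/(8\kappa(W))\}$, which implies the claim. ∎

## D Proofs of supporting results

**Proof of Lemma 1.** Put $g:=\Phi^{-1}\circ F$, where $F(y)=\mathbb E\,\Phi(y-U)$. Since $\Phi(y-L)\le F(y)\le\Phi(y+L)$, we have $|T|\le L$. The function $\upsilon:=\phi\circ\Phi^{-1}$ is concave, because $\upsilon'=-\Phi^{-1}$. By Jensen's inequality,

$$
0<g'(y)=\frac{\mathbb E\,\upsilon(\Phi(y-U))}{\upsilon(\mathbb E\,\Phi(y-U))}\le1 .
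$$

So $T$ is nondecreasing and 1-Lipschitz.

Let $V=U+Z$. Then $g(V)\sim N(0,1)$ and $T(V)-U=Z-g(V)$. Gaussian integration by parts gives $\mathbb E[Zg(V)]=\mathbb E\,g'(V)$. Hence

$$
\mathbb E(T(V)-U)^2=2\,\mathbb E\big(1-g'(V)\big)\le-2\,\mathbb E\log g'(V).
$$

Finally, $g'=F'/\phi(g)$ implies that $-\mathbb E\log g'(V)=h(V)-h(Z)=I(U;V)$. ∎

**Proof of Lemma 2.** Write $\Delta=\beta-\tilde\beta$, and let $\ell$ and $\tilde\ell$ be the two densities of $Y$. Every estimator satisfies $\|\hat\beta-\beta\|^2+\|\hat\beta-\tilde\beta\|^2\ge\|\Delta\|^2/2$. The average of its two risks is therefore at least $\frac14\|\Delta\|^2\int\min\{\ell,\tilde\ell\}$. The integral equals $2\Phi(-\|\Delta\|_*/2)$. ∎

**Proof of Lemma 3.** By (3), $T$ is Lipschitz, so $M$ is well defined, Lipschitz and periodic. Under the parameter $a(\theta)$, the benchmark $\hat\beta_{(p)}$ has the law of $a(\theta)+\xi$. The likelihood ratio of $x(\theta)+\xi$ to $a(\theta)+\xi$ has second moment $\exp(n\|x(\theta)-a(\theta)\|_Q^2)\le e^L$. The first bound follows from the Cauchy–Schwarz inequality.

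Now apply (3) at $x(\theta)+\xi$ and $x(\tilde\theta)+\xi$, and take expectations. Jensen's inequality gives

$$
\|M(\theta)-M(\tilde\theta)\|_W^2\le\langle M(\theta)-M(\tilde\theta),\,x(\theta)-x(\tilde\theta)\rangle_W .
$$

Divide by $(\theta-\tilde\theta)^2$ and let $\tilde\theta\to\theta$ at a point where $M$ is differentiable. ∎
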